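# Kernel RAPSEM: Estimating Latent Mediation Effects Without a Mediator Model, Down to a Sharp Weak-Interaction Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a randomized trial, the effect of a latent mediator can be separated from unmeasured confounding if baseline covariates modify the effect of treatment on the mediator. The asymptotic theory of the rank-preserving structural equation model (RAPSEM) requires this interaction to have fixed strength and to be detected by prespecified polynomials. We remove both requirements with a closed-form kernel estimator. Under normal measurement errors and finite fourth moments, it is root-$N$ normal whenever the effect is identified. With optimal working functions, its asymptotic variance never exceeds that of RAPSEM. For $d$ normal latent covariates, we then let the interaction be any affine plus bounded measurable function, with observable variance $s^2$ tending to zero. Uniformly consistent estimation is possible if and only if $Ns^2/(\log N)^{d/2}\to\infty$. Above this threshold, the studentized estimator is asymptotically normal. Under homoskedasticity it attains the exact minimax variance, which we express through the reliabilities of the covariates. The same strength condition suffices for a broad class of nonnormal covariates.

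---

Intervention studies often ask which psychological process carries the effect of a treatment. Randomization alone cannot answer this question, because mediator and outcome may share unrecorded causes. Moreover, the variables involved are usually constructs observed through noisy items.

Ten Have et al. (2007) addressed the confounding problem by $G$-estimation, and Zheng and Zhou (2015) weakened their assumptions and derived efficient weights. Interactions between treatment and covariates act as instruments in this approach (Dunn & Bentall, 2007; Small, 2012). Morelli et al. (2025) extended it to latent variables using the factor score corrections of Wall and Amemiya (2000). Their Theorem 3 shows that the resulting estimator, RAPSEM, is consistent and asymptotically normal.

That theorem has two limitations. First, its weights are prespecified polynomials in the latent covariates. Its rank condition fails if the true interaction is uncorrelated with them, even though the effect is identified. Second, the interaction has fixed strength, whereas the empirical example of Morelli et al. (2025) features a weak one. Faleh et al. (2026) learn the weights by neural networks, but work with observed variables and maintain a nondegenerate interaction.

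Weak identification is well understood for a given list of $K$ linear instruments. Consistency requires the concentration parameter to outgrow $\sqrt K$, and jackknife estimators achieve this (Chao et al., 2012; Mikusheva & Sun, 2022). The variance derived by Bekker (1994) is optimal among invariant procedures in the normal model (Chioda & Jansson, 2009). These results do not say what $K$ is when the interaction is an unknown, possibly discontinuous function of unobserved covariates.

We show that the measurement model determines this number. If the $d$ covariates have canonical reliabilities $\rho_1,\dots,\rho_d$, it is

$$
K_N=\frac{(\log N)^d}{d!\,\prod_{j=1}^d\operatorname{arcosh}(1/\rho_j)}. \tag{1}
$$

We first characterize identification and prove root-$N$ normality without a mediator model. Our main results, Theorems 3 and 4, then extend normality to vanishing interactions and show that neither the threshold nor the variance can be improved. Finally, we relax the normality of the covariates.

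Several ingredients are borrowed. The estimator combines the ridge jackknife of Hansen and Kozbur (2014) with the residual adjustment and variance formula of Hausman et al. (2012). That noise in a predictor smooths a regression function was exploited by Delaigle et al. (2007). The lower bound uses the normal prior of Chamberlain and Imbens (2004), and Hermite perturbations like those of Polyanskiy and Wu (2021).

## 1 Setting and Causal Effect Definitions

We consider $N$ independent, identically distributed participants. Each has a treatment $R\in\{0,1\}$, a latent mediator $\eta_M$, a latent outcome $\eta_Y$, and latent baseline covariates $\eta_X\in\mathbb R^d$. The controlled direct effect $\theta_r$ and the controlled mediation effect $\theta_m$ are defined through potential outcomes by

$$
\mathrm E[\eta_Y^{r,\eta_m}-\eta_Y^{0,0}\mid\eta_X]=\theta_r r+\theta_m\eta_m .
$$

We write $\theta=(\theta_r,\theta_m)^\top$, $a=(1,\theta_m)^\top$, and $b=(-\theta_m,1)^\top$, so that $a^\top b=0$.

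## 2 Model Formulation

### 2.1 Measurement Model

The observed indicator vectors are

$$
m=\tau_M+\lambda_M\eta_M+\epsilon_M,\qquad x=\tau_X+\Lambda_X\eta_X+\epsilon_X,\qquad y=\tau_Y+\lambda_Y\eta_Y+\epsilon_Y,
$$

with scales fixed by reference indicators. Let $\Psi_M=\operatorname{Cov}(\epsilon_M)$. The Bartlett weights are $\ell_M=\Psi_M^{-1}\lambda_M/(\lambda_M^\top\Psi_M^{-1}\lambda_M)$, and likewise $\ell_Y$. They give the scores $W=(\ell_M^\top m,\ \ell_Y^\top y)^\top$, whose measurement error has covariance $\Sigma_e$.

### 2.2 Structural Model

The outcome satisfies

$$
\eta_Y=\theta_rR+\theta_m\eta_M+g(\eta_X)+\zeta, \tag{2}
$$

where $g$ is unknown and $\zeta$ may be correlated with $\eta_M$. We specify no equation for the mediator. The interaction, its observable part, and its strength are

$$
\begin{aligned}
\delta_0(\eta_X)&=\mathrm E[\eta_M\mid R=1,\eta_X]-\mathrm E[\eta_M\mid R=0,\eta_X],\\
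\delta(x)&=\mathrm E[\delta_0(\eta_X)\mid x],\qquad s^2=\operatorname{Var}\delta(x).
\end{aligned}
$$

## 3 Assumptions

### Causal Assumptions

**Assumption 1 (Randomization).** $R$ is independent of $\eta_X$, and $p=\Pr(R=1)\in(0,1)$ is known.

**Assumption 2 (Mean Independence).** $\mathrm E[\zeta\mid R,\eta_X]=0$.

Assumption 2 is the restriction that Morelli et al. (2025) derive from ignorability and the absence of unobserved effect modification.

### Regularity Assumptions

**Assumption 3 (Measurement).** The vectors $\epsilon_M,\epsilon_X,\epsilon_Y$ and $(R,\eta_M,\eta_X,\eta_Y)$ are mutually independent. The errors have mean zero and positive definite covariances, $\Lambda_X$ has rank $d$, and the indicators have finite fourth moments.

**Assumption 4 (First Stage).** Confirmatory factor analysis (CFA) on $n$ units estimates the loadings, error covariances, and $\operatorname{Cov}(\eta_X)$ with error $O_p(n^{-1/2})$, including along the sequences of laws considered below. At a fixed law, the estimates are asymptotically linear.

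**Assumption 5 (Normal Errors).** The measurement errors are normal.

Assumption 5 is also made in the implementation of RAPSEM. We use it only where stated.

### The Class for Uniform Results

Fix $p$, the measurement parameters, a nonsingular normal law for $\eta_X$, and a constant $L$. Let $\mathcal P$ contain all laws satisfying (2), Assumptions 1–3 and 5, and the following conditions.

- In each arm, $\mathrm E[(\eta_M,\eta_Y)\mid R,\eta_X]$ is an affine function of $\eta_X$ with coefficients bounded by $L$, plus a measurable function bounded by $L$.
- The fourth central moments of $\eta_M$ and $\eta_Y$ given $(R,\eta_X)$ are at most $L$, and their marginal variances are at least $1/L$.
- $\|\theta\|\le L$.

The class contains linear interactions, threshold effects, and arbitrarily rough bounded interactions. The canonical reliabilities $\rho_j\in(0,1)$ in (1) are the eigenvalues of $\operatorname{Cov}(\eta_X)^{-1}\operatorname{Cov}(\mathrm E[\eta_X\mid x])$.

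## 4 Identification

For a working baseline function $q(x)\in\mathbb R^2$, define

$$
Z=\frac{R-p}{p(1-p)}\{W-q(x)\}.
$$

**Theorem 1.** *Under Assumptions 1–3, for every $q$,*

$$
\mathrm E[Z\mid x]=\big(\delta(x),\ \theta_r+\theta_m\delta(x)\big)^\top. \tag{3}
$$

*Given the loadings, $\theta$ is therefore identified if $s>0$. If the characteristic function of $\epsilon_X$ has no zeros, then identification of $\theta$, positivity of $s$, and nonconstancy of $\delta_0$ are equivalent.*

Any function of the observed covariate indicators thus yields a valid instrument. No factor score correction is needed, which removes the reason for restricting the weights to polynomials.

The conditional covariance of $Z$ is smallest for

$$
q^*(x)=(1-p)\,\mathrm E[W\mid R=1,x]+p\,\mathrm E[W\mid R=0,x].
$$

It then equals

$$
\Omega(x)=\frac{\operatorname{Cov}(W\mid R=1,x)}{p}+\frac{\operatorname{Cov}(W\mid R=0,x)}{1-p}.
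$$

## 5 Estimation

### 5.1 First Stage

Set aside two pilot samples, each of size $n_0\asymp N/\sqrt{\log N}$. The other $n\sim N$ units form the main sample. A CFA on the first pilot gives weights $\hat\ell_M,\hat\ell_Y$ and covariate scores $\hat X=\hat Bx$. The second pilot gives a working baseline $\hat q$ and a positive working weight $\hat w$. A CFA on all $N$ units gives $\hat\lambda_M,\hat\lambda_Y$.

The *default* choices are as follows.

- $\hat B$ estimates the matrix $B$ for which, under normality, $B(x-\mathrm Ex)=\operatorname{Cov}(\eta_X\mid x)^{-1/2}\,\mathrm E[\eta_X-\mathrm E\eta_X\mid x]$.
- The score space is divided into cubes of side $(\log N)^{-1/4}$. On each cube, $\hat q$ is the $(R-p)^2$-weighted pilot mean of the scores $W$ over that cube and its $3^d-1$ neighbors. It is zero if these contain no pilot unit.
- $\hat w=1$.

### 5.2 Second Stage

For the main sample, compute $Z_i$ from the pilot quantities and put $w_i=\hat w(x_i)$. Let $\bar Z$ be the $w$-weighted mean. Let $U=(U_M,U_Y)$ be the $n\times2$ matrix with rows $\sqrt{w_i}(Z_i-\bar Z)^\top$. With $k(X,X')=\exp(-\|X-X'\|^2/4)$, define

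$$
G_{ij}=\sqrt{w_iw_j}\,k(\hat X_i,\hat X_j),\qquad P=G(G+I)^{-1},\qquad A=P-\operatorname{diag}(P).
$$

A preliminary estimate is used to construct the instrument $\Pi$:

$$
\tilde\vartheta=\frac{U_M^\top AU_Y}{U_M^\top AU_M},\qquad \tilde u=U_Y-\tilde\vartheta U_M,\qquad D=U_M-\frac{\tilde u^\top U_M}{\tilde u^\top\tilde u}\,\tilde u,\qquad \Pi=AD.
$$

Put $\hat\vartheta_m=\Pi^\top U_Y/\Pi^\top U_M$ and $\hat\vartheta_r=\bar Z_2-\hat\vartheta_m\bar Z_1$. Rescaling by the full-sample loadings gives

$$
\hat\theta_r=\frac{\hat\vartheta_r}{\hat\ell_Y^\top\hat\lambda_Y},\qquad \hat\theta_m=\hat\vartheta_m\frac{\hat\ell_M^\top\hat\lambda_M}{\hat\ell_Y^\top\hat\lambda_Y}. \tag{4}
$$

With $\hat u=U_Y-\hat\vartheta_mU_M$, the second-stage variance of $\hat\theta_m$ is estimated by

$$
\hat V=\frac{\sum_i\Pi_i^2\hat u_i^2+\sum_{i\ne j}A_{ij}^2D_i\hat u_iD_j\hat u_j}{(\Pi^\top U_M)^2}.
$$

## 6 Asymptotic Properties

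We begin with a fixed law. Let $\mathcal F$ consist of the pilot samples and all covariate indicators. Call the working functions *admissible* if they meet two conditions. First, at an independent draw $x$, $\hat q(x)$ and $\hat w(x)$ converge in probability to some $q(x)$ and $w(x)>0$. Second, for some constant $C$, $\hat w\le C$ and, with probability tending to one,

$$
\max_i\ w_i^2\,\mathrm E\big[\|Z_i-\mathrm E[Z_i\mid\mathcal F]\|^4\mid\mathcal F\big]\le C. \tag{5}
$$

Let $\psi_M,\psi_Y$ be the influence functions of $\ell_M^\top\hat\lambda_M$ and $\ell_Y^\top\hat\lambda_Y$, and write $\delta_+=(1,\delta(x))^\top$.

**Theorem 2.** *Let Assumptions 1–4 hold with $s>0$. Suppose that the working functions are admissible and that $\hat B\to_pB$, where $B$ is any matrix such that $\delta(x)$ is a function of $Bx$.*

*(a) We have $\sqrt N(\hat\theta-\theta)\to_d\mathcal N\big(0,\operatorname{Var}(\psi_1+\psi_2)\big)$, where*

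$$
\psi_1=\big(-\theta_r\psi_Y,\ \theta_m(\psi_M-\psi_Y)\big)^\top,\qquad \psi_2=\mathrm E[w\delta_+\delta_+^\top]^{-1}w\delta_+(b^\top Z-\theta_r).
$$

*(b) Under Assumption 5, the single choice $\hat B=I$, $\hat q=0$, $\hat w(x)=\exp(-\|x\|^3)$ meets these conditions at every law with nonconstant $\delta_0$.*

*(c) Let Assumption 5 hold, $q=q^*$, and $w=1/(b^\top\Omega(x)b)$. Suppose the CFA is a smooth function of the sample moments and leaves factor means and covariances unrestricted. Then the covariance in (a) is no larger than that of any RAPSEM estimator that uses the same CFA, satisfies its rank condition, and has estimating terms of finite variance.*

For example, take $\delta_0(\eta_X)=\cos\eta_X$ with standard normal $\eta_X$. RAPSEM with linear weights has a singular moment matrix, while part (b) applies. Bounded interactions orthogonal to any fixed list of polynomials give similar examples. The weights in (c) are the usual optimal instruments for (3) (Chamberlain, 1987; Zheng & Zhou, 2015).

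Next, we let the law change with $N$. For a positive definite matrix $\Omega$, define

$$
V_N=\frac{b^\top\Omega b}{Ns^2}+\frac{K_N\det\Omega}{(Ns^2)^2}. \tag{6}
$$

**Theorem 3.** *Let Assumption 4 hold. Use the default $\hat B$ and $\hat q$, and any $\hat w$ bounded between two positive constants. Consider any sequence of laws in $\mathcal P$ such that*

$$
Ns^2/(\log N)^{d/2}\to\infty. \tag{7}
$$

*(a) We have $\|\hat\theta-\theta\|^2=O_p\{(Ns^2)^{-1}+K_N(Ns^2)^{-2}\}$.*

*(b) If $s\to0$, then*

$$
\frac{\hat\theta_m-\theta_m}{\hat V^{1/2}}\to_d\mathcal N(0,1),\qquad \hat\theta_r-\theta_r=-\mathrm E[\delta_0](\hat\theta_m-\theta_m)+o_p(\hat V^{1/2}).
$$

*(c) If $\hat w=1$ and $\sup_x\|\Omega(x)-\Omega\|\to0$, then $\hat V/V_N\to_p1$.*

The estimator uses neither $s$ nor $L$, and parts (a) and (b) allow heteroskedasticity.

Our last result in this section shows that (6) and (7) are sharp. Fix $\Omega$ such that $\Omega_0=p(1-p)\Omega-\Sigma_e$ is positive definite, and take $L$ sufficiently large. For a positive sequence $s_N\to0$, let $\mathcal P_N$ contain the laws in $\mathcal P$ with

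$$
s_N\le s\le2s_N,\qquad \sup_x\|\Omega(x)-\Omega\|\le1/\log N.
$$

**Theorem 4.** *(a) If $Ns_N^2/(\log N)^{d/2}$ does not tend to infinity, no estimator of $\theta_m$ is uniformly consistent over $\mathcal P_N$.*

*(b) If it does tend to infinity, then every estimator $T_N$ and every $z>0$ satisfy*

$$
\liminf_{N\to\infty}\ \sup_{\mathcal P_N}\ \Pr\big(|T_N-\theta_m|>zV_N^{1/2}\big)\ge2\Phi(-z),
$$

*where $\Phi$ is the standard normal distribution function. Under Assumption 4, the default $\hat\theta_m$ attains this bound.*

*Both lower bounds remain true if the measurement parameters are known and the outcome model is exactly rank preserving.*

Hence uniform consistency over the laws in $\mathcal P$ with $s\ge s_N$ is possible exactly when $s_N$ satisfies (7). The proofs are in the appendices.

## 7 Robustness Assessment

Normality of the covariates determines the constant in (1), but it is not needed to reach the threshold. Define $\mathcal Q$ like $\mathcal P$, with two changes. The conditional means of $\eta_M$ and $\eta_Y$ are bounded by $L$. The fixed law of $\eta_X$ is sub-Gaussian, with $\operatorname{Cov}(\eta_X\mid x)$ bounded in $x$. This covariance bound holds for every law with bounded support, and for every log-concave law by the variance inequality of Brascamp and Lieb (1976).

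For this class, take $\hat q=0$ and $\hat w=1$. Let $\hat X$ be the estimated Bartlett score of $\eta_X$, standardized to have identity error covariance and multiplied by $\sqrt2/\sigma_N$.

**Theorem 5.** *Let Assumption 4 hold and let $s_N$ satisfy (7). There are bandwidths $\sigma_N\to0$ for which $\hat\theta$ is uniformly consistent over the laws in $\mathcal Q$ with $s\ge s_N$. The conclusions of Theorem 3(b) hold along every sequence of such laws with $s\to0$.*

## 8 Discussion

Even an interaction of known shape requires $Ns^2\to\infty$. Our results show that complete ignorance of its shape raises this requirement by only a factor $(\log N)^{d/2}$. When $Ns^2$ is much larger than $(\log N)^d$, the second term in (6) is negligible, and learning the shape has no first-order cost.

The reason is that $\delta$ is a normal convolution of $\delta_0$, so it is smooth even when $\delta_0$ is not. This does not make unreliable covariates desirable, since measurement error also reduces $s$. It means that the part of the interaction that survives measurement can be learned.

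Some limits remain. The exact constant is proved for normal covariates and asymptotically constant $\Omega(x)$. Under general heteroskedasticity we obtain the optimal rate and valid intervals. Theorem 2 uses fourth moments, independent error blocks, and a known allocation probability, which Theorem 3 of Morelli et al. (2025) does not require in this form. Finally, our approximations involve powers of $\log N$ and may converge slowly. We have not studied their accuracy by simulation.

## Appendix A: Auxiliary Results

The letter $C$ denotes constants that do not depend on $N$, and $\|\cdot\|_F$ is the Frobenius norm.

Put $\nu_M=\hat\ell_M^\top\lambda_M$ and $\nu_Y=\hat\ell_Y^\top\lambda_Y$. Both equal $1+O_p(n_0^{-1/2})$. With $\vartheta_r=\nu_Y\theta_r$ and $\vartheta_m=\theta_m\nu_Y/\nu_M$, the calculation in Appendix B gives

$$
\mathrm E[Z_i\mid\mathcal F]=(0,\vartheta_r)^\top+\nu_M\delta(x_i)(1,\vartheta_m)^\top.
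$$

Let $\bar\delta$ be the $w$-weighted mean of the $\delta(x_i)$. Define

$$
\Delta_i=\nu_M\sqrt{w_i}\{\delta(x_i)-\bar\delta\},\qquad e_i=\sqrt{w_i}\{Z_i-\mathrm E[Z_i\mid\mathcal F]\},
$$

$$
\mu=\|\Delta\|,\qquad F=\|A\|_F^2,\qquad r^2=\mu^2+F,\qquad H=1+\max_i\Delta_i^2.
$$

Since $0\preceq P\preceq I$, we have $\|A\|\le1$, $\sum_jA_{ij}^2\le1$, and $F\le\operatorname{tr}P$.

### A.1 The Kernel Smoother

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and let $\phi$ be the standard normal density. In dimension $d$,

$$
k(X,X')=(4\pi)^{d/2}\int\phi(X-u)\phi(X'-u)\,du.
$$

Consequently $\|f*\phi\|_{\mathcal H}\le\|f\|_{L^2(du)}$.

**Lemma 1.** *Suppose $w_i\le C$. Let $n_t$ count the cubes of a grid of side $t$ that contain some $\hat X_i$. For every $h\in\mathcal H$ and all numbers $y_i\ge0$,*

$$
\tfrac12\|A\Delta-\Delta\|^2\le\sum_i\{\Delta_i-\sqrt{w_i}\,h(\hat X_i)\}^2+\|h\|_{\mathcal H}^2+\sum_iP_{ii}\Delta_i^2, \tag{8}
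$$

$$
\sum_iP_{ii}y_i\le Ct^2\sum_iy_i+2n_t\max_iy_i. \tag{9}
$$

*Proof.* The minimum over $h$ of the first two terms on the right of (8) is $\Delta^\top(I-P)\Delta$, which is at least $\|(I-P)\Delta\|^2$. Also $P_{ii}^2\le P_{ii}$. This proves (8).

The diagonal of a ridge smoother satisfies

$$
P_{ii}=\sup_{h\ne0}\frac{w_ih(\hat X_i)^2}{\sum_jw_jh(\hat X_j)^2+\|h\|_{\mathcal H}^2}.
$$

Moreover, $|h(X)-h(X')|^2\le\|h\|_{\mathcal H}^2\|X-X'\|^2/2$. Thus $h(\hat X_i)^2\le2h(\hat X_j)^2+Ct^2\|h\|_{\mathcal H}^2$ whenever $i$ and $j$ share a cube. Averaging over these $j$ with weights $w_j$ gives

$$
P_{ii}\le Ct^2+\frac{2w_i}{\sum_{j\text{ in the cube of }i}w_j}.
$$

Summation yields (9). ∎

### A.2 A Conditional Limit Theorem

In this subsection, treat $\mathcal F$ as fixed and form $a,b$ with $\vartheta_m$. Define

$$
u_i=b^\top e_i,\qquad\gamma=\frac{\sum_i\mathrm E[e_{i1}u_i]}{\sum_i\mathrm Eu_i^2},\qquad c=(1,0)^\top-\gamma b,\qquad v_i=c^\top e_i.
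$$

The variable $Q=\Delta^\top u+v^\top Au$ has variance

$$
\omega^2=\sum_i\Delta_i^2\mathrm Eu_i^2+\sum_{i\ne j}A_{ij}^2\big(\mathrm Eu_i^2\,\mathrm Ev_j^2+\mathrm E[u_iv_i]\,\mathrm E[u_jv_j]\big). \tag{10}
$$

**Lemma 2.** *Suppose that*

1. *$\mathrm E\|e_i\|^4$, $w_i$, $|\vartheta_m|$, and $\mu^2/n$ are bounded, while $\sum_iw_i$ and $\sum_i\mathrm Eu_i^2$ are at least $n/C$;*
2. *$\|A\Delta-\Delta\|=o(\mu)$;*
3. *$Hr/\mu^2\to0$;*
4. *$\omega^2\ge r^2/C$.*

*Then*

$$
\hat\vartheta_m-\vartheta_m=\frac{Q+o_p(r)}{\mu^2},\qquad \frac Q\omega\to_d\mathcal N(0,1),\qquad\frac{\mu^4\hat V}{\omega^2}\to_p1.
$$

If the conditions hold in probability, the conclusions hold unconditionally, by passing to almost surely convergent subsequences.

*Proof.* Condition 3 implies $H=o(\mu)$, so $\mu\to\infty$. We repeatedly use the following bound, obtained by expanding the square. For the stacked vector $\mathbf e$ of the $e_i$, any vector $t$, and any matrix $M$,

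$$
\operatorname{Var}(t^\top\mathbf e+\mathbf e^\top M\mathbf e)\le C(\|t\|^2+\|M\|_F^2). \tag{11}
$$

*Expansion.* Let $\iota_i=(w_i/\sum_jw_j)^{1/2}$, and let $e$ be the matrix with rows $e_i^\top$. Then

$$
U=\Delta a^\top+e-\iota\iota^\top e,
$$

where $\iota^\top e=O_p(1)$, $\iota^\top\Delta=0$, and $\max_i\iota_i\to0$. Condition 2 gives $\iota^\top A\Delta=o(\mu)$ and $\Delta^\top Ae=\Delta^\top e+o_p(\mu)$. Also $\iota^\top Ae=O_p(1)$. Therefore

$$
S:=U^\top AU=(\Delta^\top A\Delta)aa^\top+a\Delta^\top e+e^\top\Delta a^\top+e^\top Ae+o_p(\mu).
$$

The matrix $e^\top Ae$ has mean zero and is $O_p(\sqrt F)$. It follows that

$$
S=\mu^2\{aa^\top+o_p(1)\},\qquad Sb=a\Delta^\top u+e^\top Au+o_p(\mu)=O_p(r).
$$

In particular, $\tilde\vartheta-\vartheta_m=O_p(r/\mu^2)$. Next,

$$
U^\top U/n=(\mu^2/n)aa^\top+n^{-1}\textstyle\sum_i\operatorname{Cov}(e_i)+o_p(1).
$$

Hence $\tilde u^\top U_M/\tilde u^\top\tilde u=\gamma+o_p(1)$. So $D=U\hat c$, with $\hat c=c+o_p(1)$ and $\hat c^\top a=1+O_p(r/\mu^2)$. The first claim follows from $\hat\vartheta_m-\vartheta_m=\hat c^\top Sb/\{\hat c^\top S(1,0)^\top\}$.

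*Asymptotic normality.* Put $J=bc^\top+cb^\top$ and $T_i=\Delta_ib+J\sum_{j<i}A_{ij}e_j$. Then $Q=\sum_ie_i^\top T_i$ is a sum of martingale differences, and

$$
\sum_i\mathrm E(e_i^\top T_i)^4\le C(H\mu^2+F)=o(r^4).
$$

Let $A_\downarrow$ be the lower triangular part of $A$. The predictable variance $\sum_iT_i^\top\operatorname{Cov}(e_i)T_i$ has mean $\omega^2$. By (11), its variance is at most $C\|A_\downarrow\|^2r^2$.

Triangular truncation is bounded in the Schatten 4-norm, uniformly in the dimension (Macaev's theorem; Gohberg & Krein, 1970). Thus $\|A_\downarrow\|^4\le C\operatorname{tr}A^4\le CF$, and the last variance is $O(r^3)=o(\omega^4)$. The martingale central limit theorem now applies.

*Variance estimation.* Put $\pi=A\Delta$, $\Pi^\circ=\pi+Av$, and $D^\circ=\Delta+v$. First evaluate the numerator of $\hat V$ at $(\Pi^\circ,D^\circ,u)$. Since $\Pi_i^\circ$ is independent of $e_i$, its mean is

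$$
\omega^2+\sum_i(\pi_i^2-\Delta_i^2)\mathrm Eu_i^2=\omega^2+o(r^2).
$$

Let $y_i=u_i^2-\mathrm Eu_i^2$. For $i\ne j$, write $\Pi_i^\circ=\alpha+A_{ij}v_j$ and $\Pi_j^\circ=\beta+A_{ij}v_i$, where $\alpha,\beta$ involve neither unit. Conditioning on $\alpha,\beta$ gives

$$
\big|\mathrm E[y_iy_j(\Pi_i^\circ)^2(\Pi_j^\circ)^2]\big|\le CA_{ij}^2(1+\pi_i^2+\pi_j^2).
$$

Since $\max_i|\pi_i|\le\sqrt H+\|\pi-\Delta\|=o(\mu)$, we obtain

$$
\mathrm E\Big\{\sum_iy_i(\Pi_i^\circ)^2\Big\}^2\le C\Big(\sum_i\pi_i^4+r^2\Big)=o(r^4).
$$

By (11), $\sum_i(\Pi_i^\circ)^2\mathrm Eu_i^2$ has variance $O(r^2)$. The independent variables $D_i^\circ u_i$ have bounded means and variances at most $CH$. So the second sum in the numerator has variance at most $CH^2F=o(r^4)$. This version of the numerator is therefore $\omega^2+o_p(r^2)$.

It remains to insert the estimates. The expansion and condition 3 give, uniformly in $i$,

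$$
\begin{aligned}
|\hat u_i-u_i|+|D_i-D_i^\circ|&\le o_p(1)(1+\|e_i\|),\\
|\Pi_i-\Pi_i^\circ|&\le o_p(1)\{|\pi_i|+\|(Ae)_i\|\}+O_p(1)|(A\iota)_i|.
\end{aligned}
$$

Write $E_i=(1+\|e_i\|)^2$. By independence, $\mathrm E\sum_i(A\iota)_i^2E_i\le C$ and

$$
\mathrm E\sum_i\{\pi_i^2+\|(Ae)_i\|^2\}E_i+\mathrm E\sum_{i\ne j}A_{ij}^2(1+|\Delta_i|)(1+|\Delta_j|)E_iE_j\le Cr^2.
$$

By Cauchy–Schwarz, the insertion changes the numerator by $o_p(r^2)$. The denominator is $\mu^4\{1+o_p(1)\}$. ∎

### A.3 The Effective Dimension

The spectrum below is classical (Rasmussen & Williams, 2006, Section 4.3). We derive it in a form that also bounds the latent counterparts of the eigenfunctions.

**Lemma 3.** *Let $X$ be centered normal with covariance eigenvalues $\rho_j/(1-\rho_j)$, and put $z_j=\exp\{-\operatorname{arcosh}(1/\rho_j)\}$. The following statements hold uniformly for $\rho$ in compact subsets of $(0,1)^d$.*

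*(a) Under the law of $X$, the kernel $k$ has eigenvalues $\kappa_\alpha=\prod_j(1-z_j)z_j^{\alpha_j}$, for $\alpha\in\mathbb N_0^d$. It has orthonormal eigenfunctions $\chi_\alpha=f_\alpha*\phi$ with $\sup|f_\alpha|\le C\kappa_\alpha^{-1/2}$.*

*(b) The set $\mathcal I=\{\alpha:N\kappa_\alpha\ge e^{\sqrt{\log N}}\}$ satisfies $|\mathcal I|\sim K_N$ and*

$$
N^{-1}\mathrm E\Big\{\sum_{\alpha\in\mathcal I}\chi_\alpha(X)^2\Big\}^2\le CK_N^2e^{-\sqrt{\log N}}. \tag{12}
$$

*(c) If $P$ is formed from $n\sim N$ independent copies of $X$ with $w_i=1$, then $\operatorname{tr}P/K_N\to_p1$ and $F/K_N\to_p1$.*

*Proof.* (a) After rotation the problem is a tensor product, so take $d=1$. Let $\mathcal Tf=f*\phi$ map $L^2(du)$ into $L^2$ of the law of $X$. Then $\mathcal T\mathcal T^*$ has kernel $(4\pi)^{-1/2}k$. The kernel of $\mathcal T^*\mathcal T$ is $\mathrm E[\phi(u-X)\phi(u'-X)]$, which is a bivariate normal density with correlation $\rho$.

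Mehler's formula for the orthonormal Hermite functions $h_j$ states that

$$
\sum_{j\ge0}z^jh_j(u)h_j(u')\propto\exp\Big\{-\frac{(1+z^2)(u^2+u'^2)-4zuu'}{2(1-z^2)}\Big\}.
$$

Up to dilation and a constant factor, these two kernels agree when $2z/(1+z^2)=\rho$, which is our choice of $z$. The eigenvalues of $k$ are thus proportional to $z^j$, and they sum to $\mathrm Ek(X,X)=1$. In the singular value decomposition of $\mathcal T$, $f_j$ is $(4\pi)^{1/4}\kappa_j^{-1/2}$ times a normalized dilate of $h_j$. Cramér's inequality, $\sup_{j,u}|h_j(u)|<\infty$, gives the bound.

(b) The set $\mathcal I$ consists of the lattice points in a simplex

$$
\sum_j\alpha_j\operatorname{arcosh}(1/\rho_j)\le\{1+o(1)\}\log N,
$$

whose volume is $\{1+o(1)\}K_N$. By (a), $\sum_{\mathcal I}\chi_\alpha^2\le C|\mathcal I|Ne^{-\sqrt{\log N}}$. This sum has mean $|\mathcal I|$, which proves (12).

(c) The map $\Gamma\mapsto\operatorname{tr}\{\Gamma(\Gamma+I)^{-1}\}$ is concave on positive trace-class operators. Applying Jensen's inequality to $\sum_ik(\cdot,X_i)\otimes k(\cdot,X_i)$ gives

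$$
\mathrm E\operatorname{tr}P\le\sum_\alpha\frac{n\kappa_\alpha}{1+n\kappa_\alpha}\le\{1+o(1)\}K_N. \tag{13}
$$

For the last step, count the indices with $N\kappa_\alpha\ge e^{-\sqrt{\log N}}$ as in (b). The other indices contribute $O(K_Ne^{-\sqrt{\log N}})$.

By (12), the empirical Gram matrix of $(\chi_\alpha)_{\alpha\in\mathcal I}$ differs from the identity by $o_p(1)$ in Frobenius norm. Mercer's expansion then shows that $G$ has at least $|\mathcal I|$ eigenvalues above $e^{\sqrt{\log N}}/4$, with probability tending to one. Therefore

$$
\operatorname{tr}P\ge\operatorname{tr}P^2\ge\{1-o_p(1)\}K_N.
$$

Together with (13), this shows that both traces are $\{1+o_p(1)\}K_N$.

Finally, $\max_i\|X_i\|\le C\sqrt{\log N}$ with probability tending to one. For fixed $t$, (9) then gives

$$
\sum_iP_{ii}^2\le Ct^2\operatorname{tr}P+Ct^{-d}(\log N)^{d/2}.
$$

Since $t$ is arbitrary, this sum is $o_p(K_N)$. Now use $F=\operatorname{tr}P^2-\sum_iP_{ii}^2$. ∎

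## Appendix B: Proof of Theorem 1

The treatment is independent of $(\eta_X,x)$. Given $(R,\eta_X)$, the pair $(\eta_M,\eta_Y)$ is independent of $x$. The contrast between arms in $\mathrm E[W\mid R,x]$ is therefore the conditional mean, given $x$, of the latent contrast. By (2) and Assumption 2, the latent contrast is $(\delta_0,\theta_r+\theta_m\delta_0)^\top$. The term involving $q$ has conditional mean zero. This proves (3), which determines $\theta$ if $s>0$.

Suppose that $\delta(x)$ equals a constant $t$. For every vector $u$,

$$
0=\mathrm E[(\delta_0-t)e^{iu^\top(x-\tau_X)}]=\mathrm E[(\delta_0-t)e^{iu^\top\Lambda_X\eta_X}]\ \mathrm E[e^{iu^\top\epsilon_X}].
$$

If the last factor never vanishes, the rank of $\Lambda_X$ and Fourier uniqueness give $\delta_0=t$ almost surely.

Conversely, suppose $\delta_0=t$. Then $s=0$. For any $h$, the same law satisfies (2) and Assumption 2 with parameters $(\theta_r-ht,\theta_m+h)$ and nuisance function $g-h\,\mathrm E[\eta_M\mid R=0,\eta_X]$. So $\theta$ is not identified. ∎

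We also record an identity, which is checked separately for $R=0$ and $R=1$:

$$
Z-\mathrm E[Z\mid x]=\frac{R-p}{p(1-p)}\big\{W-\mathrm E[W\mid R,x]+q^*(x)-q(x)\big\}. \tag{14}
$$

It gives $\operatorname{Cov}(Z\mid x)=\Omega(x)+(q^*-q)(q^*-q)^\top/\{p(1-p)\}$. Moreover, $\Omega(x)\succeq\Sigma_e\succ0$.

## Appendix C: Proof of Theorem 2

### C.1 Asymptotic Normality

Put $\delta_w=\mathrm E[w\delta]/\mathrm Ew$. Admissibility, dominated convergence, and the law of large numbers give $\bar\delta\to_p\delta_w$. They also give positive finite limits for

$$
\mu^2/n,\qquad \sum_iw_i/n,\qquad \sum_i\mathrm E[u_i^2\mid\mathcal F]/n,\qquad \sum_i\Delta_i^2\mathrm E[u_i^2\mid\mathcal F]/n.
$$

Since $\mathrm E\delta^4<\infty$, we have $H=o_p(\sqrt n)$.

Tightness of the scores gives $n_t=o_p(n)$ for every fixed $t$. By (9), $F\le\operatorname{tr}P=o_p(n)$. Consequently

$$
\sum_iP_{ii}\Delta_i^2\le\Big(\operatorname{tr}P\sum_i\Delta_i^4\Big)^{1/2}=o_p(n).
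$$

The space $\mathcal H$ is dense in $L^2$ of every probability measure on Euclidean space (Steinwart & Christmann, 2008, Theorem 4.63). Choose $h\in\mathcal H$ with $\mathrm E\{\delta-\delta_w-h(Bx)\}^2\le\varepsilon$. Since $h$ is Lipschitz, (8) gives $\|A\Delta-\Delta\|^2\le Cn\varepsilon+o_p(n)$. As $\varepsilon$ is arbitrary, all conditions of Lemma 2 hold. Also $v^\top Au=o_p(\sqrt n)$.

By the definition of $\hat\vartheta_r$,

$$
\hat\vartheta_r-\vartheta_r=\frac{\sum_i\sqrt{w_i}\,u_i}{\sum_iw_i}-\bar Z_1(\hat\vartheta_m-\vartheta_m). \tag{15}
$$

Up to $o_p(N^{-1/2})$, the vector $\hat\vartheta-\vartheta$ is thus the weighted least squares coefficient of $u_i/\sqrt{w_i}$ on $\delta_+(x_i)$. Replacing the pilot quantities by their limits changes its normalized numerator by a conditionally centered sum. By (5) and dominated convergence, with envelope $C(1+\delta^2)$, the conditional variance of this sum tends to zero. Hence

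$$
\hat\vartheta-\vartheta=n^{-1}\sum_i\psi_{2i}+o_p(N^{-1/2}).
$$

Adding the $o(N)$ pilot units to this average has no first-order effect.

Finally, $\hat\ell_M^\top\hat\lambda_M/\nu_M=1+\ell_M^\top(\hat\lambda_M-\lambda_M)+o_p(N^{-1/2})$, and likewise for $Y$. Expanding (4) adds $\psi_1$, and the central limit theorem proves (a).

For (b), Theorem 1 gives $s>0$. The density $f$ of $x$ is a normal mixture, so $f(x)\ge C^{-1}e^{-C\|x\|^2}$. Bayes' formula gives $\mathrm E[\|m\|^4+\|y\|^4\mid x]\le C\{1+1/f(x)\}$. The weight $e^{-\|x\|^3}$ therefore satisfies (5).

### C.2 Comparison With RAPSEM

After factor score correction, the treatment and mediator equations of RAPSEM have the form

$$
\sum_i(R_i-\bar R)\big\{h(x_i)(\hat W_{i2}-\theta_m\hat W_{i1}-\theta_rR_i)-h_1(x_i)\big\}=0.
$$

Here $\hat W$ denotes the full-sample scores. The vectors $h,h_1$ consist of polynomials in the covariate scores, with estimated coefficients.

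With $p$ in place of $\bar R$ and $W$ in place of $\hat W$, each summand has mean zero for every value of these coefficients. Their estimation therefore has no first-order effect. The same holds for a change in a scoring vector that is orthogonal to the loadings, since this adds only a constant and measurement error. The remaining change in the scoring vectors is a rescaling, which contributes $\psi_1$. The use of $\bar R$ contributes a multiple of $R-p$.

The influence function of RAPSEM is consequently $\psi_1+\psi_2'$, where, for some function $h_2$,

$$
\psi_2'=\mathrm E[h\delta_+^\top]^{-1}\big\{h(x)(b^\top Z-\theta_r)+(R-p)h_2(x)\big\}
$$

and $Z$ uses $q^*$. By (14), the two terms in braces are uncorrelated. The matrix Cauchy–Schwarz inequality gives

$$
\operatorname{Var}\psi_2'\succeq\mathrm E\big[\delta_+\delta_+^\top/(b^\top\Omega(x)b)\big]^{-1}=\operatorname{Var}\psi_2.
$$

It remains to show that $\psi_1$ is uncorrelated with $\psi_2$ and $\psi_2'$. It is a quadratic polynomial in the indicators. The CFA returns the true loadings when the factor moments are perturbed, so $\psi_1$ has mean zero at every value of the latent vector $\eta$.

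Under normal errors, the vector $\tilde\eta$ of Bartlett scores is complete and sufficient for $\eta$, and the indicator residuals are independent of $(R,\tilde\eta)$. Hence $\mathrm E[\psi_1\mid R,\tilde\eta]=0$. Both $\psi_2$ and $\psi_2'$ are functions of $(R,\tilde\eta)$, which proves (c). ∎

## Appendix D: Proof of Theorem 3

Let $X=B(x-\mathrm Ex)$ and $\xi=\operatorname{Cov}(\eta_X\mid x)^{-1/2}(\eta_X-\mathrm E\eta_X)$. Then $\xi\mid x\sim\mathcal N(X,I)$, and $X$ has the law in Lemma 3. Viewing $\delta_0$ as a function of $\xi$, we have

$$
\delta(x)=(\delta_0*\phi)(X). \tag{16}
$$

Translation does not affect $G$, so we may take $\hat X=\hat B(x-\mathrm Ex)$. Then

$$
\sum_i\|\hat X_i-X_i\|^2=O_p(N/n_0)=O_p(\sqrt{\log N}). \tag{17}
$$

We work on the event $\max_i\|x_i\|\le C\sqrt{\log N}$, whose probability tends to one.

### D.1 The Working Baseline

We first show that $\max_i\|\hat q(x_i)-q^*(x_i)\|\to_p0$. Condition on the first pilot, so that $\hat X$ is normal. With probability tending to one, all main-sample scores lie in the ellipsoid of squared Mahalanobis radius $2\log N+d\log\log N$.

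Put $t=(\log N)^{-1/4}$, and consider the block of $3^d$ cubes around any point of this ellipsoid. It contains a ball of radius $t/C$ that lies at least $t/C$ inside the boundary. Its probability is therefore at least

$$
C^{-1}t^dN^{-1}(\log N)^{-d/2}\exp(t\sqrt{\log N}/C).
$$

For large $N$, its expected number of pilot units thus exceeds $\exp\{(\log N)^{1/4}/C\}$.

The number of such blocks and the second moment of $W$ within each are bounded by powers of $\log N$. Chebyshev's inequality and a union bound show that all block means are within $o_p(1)$ of their population versions.

By the analogue of (16), $q^*$ is a Lipschitz function of $X$, with a constant that is uniform over $\mathcal P$. Within a block, the estimated scores differ from the true scores by $O_p(\sqrt{\log N/n_0})$ in conditional root mean square. Each population block mean is thus within $O(t)+o_p(1)$ of $q^*(x_i)$ for all sample points in its central cube. This proves the claim.

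By (14), the definition of $\mathcal P$, and $\xi-X\sim\mathcal N(0,I)$, we now have, with probability tending to one,

$$
\mathrm E[\|e_i\|^4\mid\mathcal F]\le C,\qquad \operatorname{Cov}(e_i\mid\mathcal F)\succeq I/C\quad\text{for all }i.
$$

Since $c^\top a=1$ and $\|a\|=\|b\|$, the matrix $J=bc^\top+cb^\top$ satisfies $\|J\|_F^2\ge2$. The second sum in (10) equals $\sum_{j<i}A_{ij}^2\mathrm E[(e_i^\top Je_j)^2\mid\mathcal F]$. Hence $\omega^2\ge r^2/C$.

### D.2 Approximation of the Interaction

Write $\delta_0(\xi)=\beta^\top\xi+\delta_1(\xi)$, with $\beta$ and $\delta_1$ bounded. Put $M_N=1+\|\beta\|\sqrt{\log N}$. Chebyshev's inequality gives $\Pr(|\beta^\top X|>C)\le s^2$ for a suitable $C$. If $s^2\le N^{-1/2}$, the lower bound for normal tails then forces $M_N\le C$. In all cases $M_N\le C\sqrt{\log N}$. Condition (7) therefore implies

$$
M_N^2\Big\{\frac1{\sqrt{Ns^2}}+\frac{(\log N)^{d/2}}{Ns^2}\Big\}\to0. \tag{18}
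$$

Truncating at $\|X\|=C\sqrt{\log N}$ gives $\mathrm E(\delta-\mathrm E\delta)^4\le CM_N^2s^2+N^{-2}$. By Chebyshev's inequality and (18), the sample variance of the $\delta(x_i)$ is $s^2\{1+o_p(1)\}$. Thus $\mu^2\asymp Ns^2$ with probability tending to one, and $\mu^2/(Ns^2)\to_p1$ if $\hat w=1$. Also $H\le CM_N^2$.

For a sufficiently large constant $C_1$, define

$$
h=\nu_M\big\{(\delta_0-\bar\delta)\,1(\|\cdot\|\le C_1\sqrt{\log N})\big\}*\phi.
$$

By (16), $|h(X_i)-\nu_M\{\delta(x_i)-\bar\delta\}|\le N^{-1}$ for every $i$. The truncated function is bounded by $CM_N$, and its support has volume $O\{(\log N)^{d/2}\}$. So $h$ has Lipschitz constant at most $CM_N$, and

$$
\|h\|_{\mathcal H}^2\le CM_N^2(\log N)^{d/2}.
$$

For each fixed $t\in(0,1)$, equations (8), (9), and (17) now give

$$
\|A\Delta-\Delta\|^2\le Ct^2\mu^2+O_p\big\{t^{-d}M_N^2(\log N)^{d/2}\big\}.
$$

By (18), and since $t$ is arbitrary, $\|A\Delta-\Delta\|=o_p(\mu)$.

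### D.3 Consistency and Asymptotic Normality

Apply Lemma 3 conditionally on the pilots. The covariance of $\hat X$ converges to that of $X$, so $F/K_N\to_p1$ when $\hat w=1$. Bounded weights increase the eigenvalues of $G$ by at most a constant factor, so $F=O_p(K_N)$ in general. Equation (18) gives $Hr/\mu^2\to_p0$. All conditions of Lemma 2 are now verified.

The rescaling (4) yields

$$
\hat\theta_m-\theta_m=\{1+o_p(1)\}(\hat\vartheta_m-\vartheta_m)+O_p(N^{-1/2}),
$$

and the same holds for $\hat\theta_r$. Since $s$ is bounded, Lemma 2 and (15) prove (a).

If $s\to0$, then $N^{-1/2}=o_p(\hat V^{1/2})$ and $\bar Z_1=\mathrm E\delta_0+o_p(1)$. This proves (b).

Under the conditions of (c), $\operatorname{Cov}(e_i\mid\mathcal F)\to_p\Omega$ uniformly in $i$. The definition of $\gamma$ makes $u_i$ and $v_i$ asymptotically uncorrelated. Since $|\det(b,c)|=1$, the product of their variances tends to $\det\Omega$. By (10),

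$$
\omega^2=\{1+o_p(1)\}\big(Ns^2\,b^\top\Omega b+K_N\det\Omega\big).
$$

Dividing by $\mu^4$ proves (c). ∎

## Appendix E: Proof of Theorem 4

Attainment follows from Theorem 3, which holds along every sequence of laws in $\mathcal P_N$. For the lower bounds, pass to a subsequence on which $Ns_N^2/K_N$ is bounded or tends to infinity. Sections E.1–E.3 treat the bounded case.

### E.1 A Least Favorable Family

Fix $\theta_m$ near zero and $t\in[1.1s_N,1.9s_N]$. With the notation of Lemma 3, draw independent coefficients $\beta_\alpha\sim\mathcal N(0,t^2/|\mathcal I|)$ and set

$$
\delta_0=\sum_{\alpha\in\mathcal I}\beta_\alpha f_\alpha(\xi),\qquad\text{so that}\qquad\delta=\sum_{\alpha\in\mathcal I}\beta_\alpha\chi_\alpha(X).
$$

Then $s^2=\|\beta\|^2-(\sum_\alpha\beta_\alpha\mathrm E\chi_\alpha)^2$, and Bessel's inequality gives $\sum_\alpha(\mathrm E\chi_\alpha)^2\le1$. We may therefore restrict the prior to an event of probability $1-o(1)$ on which $\|\beta\|\le2t$ and $s/t\to1$ uniformly. On this event, Lemma 3(a) gives

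$$
\sup|\delta_0|\le CK_Ne^{-\sqrt{\log N}/2}, \tag{19}
$$

which decays faster than every power of $1/\log N$.

In this appendix write $\eta=(\eta_M,\eta_Y)^\top$ and $S=a^\top\Omega_0^{-1}\eta$. Let $T$ be $S$ clipped at $\pm\log N$ and rescaled so that $\mathrm E[ST]=\mathrm ES^2$ under $\eta\sim\mathcal N(0,\Omega_0)$. Under this law,

$$
\mathrm ET=0,\qquad \mathrm E[\eta T]=a,\qquad \mathrm E(T-S)^2=O(N^{-1}).
$$

Given $(R,\eta_X)$, let $\eta$ have density

$$
1+(R-p)\,\delta_0(\xi)\,T \tag{20}
$$

with respect to $\mathcal N(0,\Omega_0)$. By (19), this density lies in $[1/2,3/2]$ for large $N$. The conditional mean of $\eta$ is $(R-p)\delta_0a$.

Under the reference law, $\zeta=b^\top\eta$ is independent of $S$, because $b^\top a=0$. Under (20), $\zeta$ is therefore centered and independent of $(R,\eta_X)$. Thus (2) holds with $\theta_r=0$ and $g=0$, and with rank-preserving potential outcomes $\eta_Y^{r,\eta_m}=\theta_m\eta_m+\zeta$.

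Because (20) is linear in $\delta_0$, the density given $(R,x)$ is exactly $1+(R-p)\delta(x)T$. Since $T$ is odd in $\eta$, we have $\Omega(x)=\Omega+O(\sup\delta^2)$. These laws belong to $\mathcal P_N$ for large $N$.

### E.2 Reduction to a Normal Experiment

Put $u=(R-p)\delta(x)$. The density of $\mathcal N(ua,\Omega_0)$ with respect to the reference law is $\exp(uS-u^2\mathrm ES^2/2)$. Expanding both square roots gives

$$
\mathrm E\Big\{\sqrt{1+uT}-\exp(uS/2-u^2\mathrm ES^2/4)\Big\}^2\le Cu^2(u^2+N^{-1}).
$$

The squared Hellinger distance between the two $N$-sample laws is thus at most $CNt^2(\sup\delta^2+N^{-1})=o(1)$. Adding measurement error cannot increase this distance. We may therefore assume that $\eta\mid R,x\sim\mathcal N(ua,\Omega_0)$.

The indicator residuals are then ancillary and independent of $W$. After subtracting known intercepts,

$$
W\mid R,x\sim\mathcal N\big(ua,\ p(1-p)\Omega\big).
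$$

This is a normal linear regression on $(R_i-p)\chi_\alpha(X_i)$. Let $\Gamma$ be its Gram matrix divided by $Np(1-p)$. Given the design, a sufficient statistic is an $|\mathcal I|\times2$ normal matrix with mean $\sqrt N\,\Gamma^{1/2}\beta a^\top$ and independent rows of covariance $\Omega$.

By (12), $\mathrm E\|\Gamma-I\|_F^2\le CK_N^2e^{-\sqrt{\log N}}$. Replacing $\Gamma$ by $I$ therefore costs $O(\sqrt N\,t\,\mathrm E\|\Gamma-I\|)+o(1)=o(1)$ in total variation. Now integrate over the normal prior. Up to $o(1)$ in total variation and a randomization free of the parameters, the data are $|\mathcal I|$ independent draws from

$$
\mathcal N\Big(0,\ \Omega+\frac{Nt^2}{|\mathcal I|}\,aa^\top\Big). \tag{21}
$$

### E.3 The Threshold and the Constant

Set $t=1.5s_N$ at $\theta_m=0$, and vary $t$ with $\theta_m$ so that $\Lambda=Nt^2a^\top\Omega^{-1}a$ stays fixed. After whitening and rotation, (21) becomes $\mathcal N(0,I+\tau o_\varphi o_\varphi^\top)$. Here $\tau=\Lambda/|\mathcal I|$ is bounded, $o_\varphi=(\cos\varphi,\sin\varphi)^\top$, and $\varphi=0$ at $\theta_m=0$. Direct calculation gives

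$$
a^\top\Omega^{-1}a=\frac{b^\top\Omega b}{\det\Omega},\qquad\frac{d\varphi}{d\theta_m}=\frac{\sqrt{\det\Omega}}{b^\top\Omega b}. \tag{22}
$$

For (a), choose a subsequence with $Ns_N^2=O(\sqrt{K_N})$. Compare $\theta_m=0$ with a small fixed nonzero value. The Kullback–Leibler divergence between the two samples from (21) is

$$
\frac{|\mathcal I|\tau^2\sin^2\varphi}{2(1+\tau)}\le\frac{\Lambda^2}{2|\mathcal I|}=O(1).
$$

Their total variation distance therefore stays bounded away from one. No test separates the two values consistently, so no estimator is uniformly consistent.

For (b), let $V$ be (6) evaluated at $\theta_m=0$ and $s=1.5s_N$. Then $V\to0$. Put $\theta_m=h\sqrt V$ for fixed $h$. By (22),

$$
\varphi=\{h+o(1)\}\Big(\frac{1+\tau}{|\mathcal I|\tau^2}\Big)^{1/2}\to0.
$$

Denote the whitened draws by $(Y_{\alpha1},Y_{\alpha2})$. The log likelihood ratio against $h=0$ is

$$
\frac{\tau}{2(1+\tau)}\sum_{\alpha\in\mathcal I}\big\{\sin(2\varphi)\,Y_{\alpha1}Y_{\alpha2}+\sin^2\varphi\,(Y_{\alpha2}^2-Y_{\alpha1}^2)\big\}.
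$$

At $h=0$, the coordinates are independent with variances $1+\tau$ and $1$. The cross products contribute $hS_N+o_p(1)$, where $S_N\to_d\mathcal N(0,1)$ does not depend on $h$. The squared terms have mean $-h^2/2+o(1)$ and variance $O(\varphi^2)$. The family is thus locally asymptotically normal with unit information.

For such a family, the local asymptotic minimax theorem (van der Vaart & Wellner, 1996, Theorem 3.11.5) states that all estimators $\hat h_N$ satisfy

$$
\sup_{\mathcal A\subset\mathbb R\text{ finite}}\ \liminf_N\ \max_{h\in\mathcal A}\ \Pr{}_h(|\hat h_N-h|>z)\ge2\Phi(-z).
$$

Take $\hat h_N=T_N/\sqrt V$. Under each restricted prior, $V_N/V\to1$ uniformly, and the average risk is at most the supremum over $\mathcal P_N$. Applying the bound at $z+\varepsilon$ and letting $\varepsilon\downarrow0$ proves (b) in this case.

### E.4 Stronger Interactions

Suppose $Ns_N^2/K_N\to\infty$, so that the first term of (6) dominates. Take $\delta_0=\beta\xi_1$ with $\beta=t/\sqrt{\operatorname{Var}X_1}$, where the subscript denotes the first coordinate. Then $s=t$. For large $N$, let

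$$
\eta\mid R,\eta_X\sim\mathcal N\big((R-p)\delta_0a,\ \Omega_0-(R-p)^2\beta^2aa^\top\big).
$$

Again $b^\top\eta$ is centered and independent of $(R,\eta_X)$. Now $\eta\mid R,x$ is exactly $\mathcal N((R-p)\delta a,\Omega_0)$, so the law belongs to $\mathcal P_N$.

Follow the path in Section E.3. The whitened sufficient statistic is $\mathcal N(\sqrt{\Gamma\Lambda}\,o_\varphi,I)$, where the scalar $\Gamma$ tends to one in probability. At $\theta_m=h\sqrt V$, equation (22) gives $\sqrt\Lambda(o_\varphi-o_0)\to(0,h)^\top$. This family is also locally asymptotically normal with unit information, and the same theorem applies. ∎

## Appendix F: Proof of Theorem 5

Let $X$ now be the standardized Bartlett score and $\xi$ the correspondingly standardized latent covariate. Then $X\mid\xi\sim\mathcal N(\xi,I)$, and $\delta$ is a function of $X$. For a fixed bandwidth $\sigma$, the kernel in these coordinates is $k_\sigma(X,X')=\exp\{-\|X-X'\|^2/(2\sigma^2)\}$.

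Since the conditional means are bounded, $H$ is bounded. As in Appendix D, $\mu^2\asymp Ns^2$, and conditions 1 and 4 of Lemma 2 hold with constants free of $\sigma$. We verify conditions 2 and 3.

Write $\mathrm E_t$ for expectation given $X=t$. Put $y=\xi-\mathrm E_t\xi$ and $M_t(u)=\mathrm E_te^{u^\top y}$. The Hessian of $\log M_t(u)$ is $\operatorname{Cov}(\xi\mid X=t+u)$, which is bounded. Hence $1\le M_t(u)\le e^{C\|u\|^2}$ and $\mathrm E_te^{\|y\|^2/C}\le2$, uniformly in $t$.

Let $\phi_\sigma$ be the $\mathcal N(0,\sigma^2I)$ density. For small fixed $\sigma$ and large $C_1$, define

$$
h(X)=\int_{\|t\|\le C_1\sqrt{\log N}}\phi_\sigma(X-t)\,\mathrm E_t\big[(\delta_0-\bar\delta)e^{(X-t)^\top y}\big]\,dt.
$$

By Bayes' formula, the inner expectation equals $\{\delta(X)-\bar\delta\}M_t(X-t)$. With probability tending to one, we therefore have, uniformly over the sample,

$$
h(X_i)=\{\delta(X_i)-\bar\delta\}\{1+O(\sigma^2)+o(1)\}.
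$$

Differentiating under the integral shows that $h$ is Lipschitz, with a constant $C_\sigma$ free of $N$.

To bound its norm, complete the square:

$$
\phi_\sigma(X-t)e^{(X-t)^\top y}=(2\pi\sigma^2)^{-d/2}e^{\sigma^2\|y\|^2/2}\,k_\sigma(X,t+\sigma^2y).
$$

Thus $h$ is a mixture of kernel sections. Their inner products satisfy

$$
k_\sigma(t+\sigma^2y,\ t'+\sigma^2y')\le e^{-\|t-t'\|^2/(4\sigma^2)}\,e^{\sigma^2(\|y\|^2+\|y'\|^2)}.
$$

Integration gives $\|h\|_{\mathcal H}^2\le C_\sigma(\log N)^{d/2}$. Apply Lemma 1 with $\nu_Mh$ and cubes of side $\sigma$, and use (17). This yields

$$
\|A\Delta-\Delta\|^2\le C\sigma^2\mu^2+O_p\{(\log N)^{d/2}\},
$$

where $C$ does not depend on $\sigma$.

Given the pilots, $\hat X$ is a sub-Gaussian vector plus independent nondegenerate normal noise. With probability tending to one, its density is therefore at most $C_\sigma$ times a fixed normal density. The eigenvalues of its kernel operator are then at most $C_\sigma$ times those in Lemma 3, for suitable $\rho$. The argument for (13) gives $F=O_p\{(\log N)^d\}$.

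For each small fixed $\sigma$, we conclude that

$$
\|A\Delta-\Delta\|\le C\sigma\mu\qquad\text{and}\qquad Hr/\mu^2\le\sigma
$$

with probability tending to one, uniformly over the laws in $\mathcal Q$ with $s\ge s_N$. A diagonal argument gives a sequence $\sigma_N\to0$ for which this remains true. Lemma 2 then applies, and the rescaling argument of Section D.3 completes the proof. ∎
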